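\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sharp regularity thresholds on the velocity for the transfer function stability of a hyperbolic loop with fourth-order diffusion}
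\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a loop of two transport equations with fourth-order diffusion of size $\eta$, closed by a dead-beat output feedback. For the nominal constant velocity, Cerpa and Labra proved that the spectral abscissa tends to $-\ln(2)$ as $\eta\to0^+$. We determine how far this extends when both channels have the same continuous positive velocity $v(x)$ with the nominal travel time, so that the inviscid transfer function is unchanged. The limit is still $-\ln(2)$ if and only if the $L^2$ modulus of continuity of $v$ is $o(h^{3/8})$. If the delay of the controller is adapted to $v$ and $\eta$, then $o(h^{1/4})$ is enough, and H\"older continuity of order $1/4$ is not. For $0<\alpha<1/4$, we construct $C^\alpha$ velocities, uniformly as close to $1$ as desired, for which every fixed proper linear time-invariant controller leaves a pole with real part at least $c\,\eta^{-(1-4\alpha)/3}$ along a sequence $\eta\to0^+$. Finally, the largest uniform velocity error that a controller of bounded gain can tolerate is of order $\eta^{1/6}$. The last two results come from a negative effective diffusivity, created by oscillations of $v$ at the scale $\eta^{1/3}$.
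\end{abstract}

\noindent\textbf{Keywords:} Hyperbolic systems; boundary control; fourth-order diffusion; robust stabilization; spectral abscissa; rough coefficients.

\section{Introduction}

When a hyperbolic system is actuated at one endpoint and observed at the other, a stabilizing feedback usually has to reproduce the travel time of the plant. Such a design can be destroyed by an arbitrarily small error in the velocity, see \cite{BC16,BCH23}. For two transport equations connected in a loop, Bastin, Coron and Hayat \cite{BCH23} found that a small second-order diffusion removes this defect. The dead-beat feedback then has spectral abscissa at most $-\ln(2)+o(1)$ and tolerates small constant errors in the velocity. They proved in \cite{BCH25} that $-\ln(2)$ is the exact limit for a related fluid model.

Cerpa and Labra \cite{CL26} obtained the same limit, and the same robustness to constant errors, for the fourth-order term $\eta\partial_x^4$. Two lengths appear in their proof. The poles that determine the abscissa have wavelength $\eta^{1/4}$, while the boundary layers have the smaller width $\eta^{1/3}$. For a constant velocity the second length leaves no trace in the limit.

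In this paper we let the velocity depend on the position, and the second length becomes decisive. The inviscid transfer function depends on a velocity $v(x)$ only through the travel time $\int_0^1dx/v$. One could therefore expect the result of \cite{CL26} to hold whenever this time is correct. We show that it holds exactly when $v$ has $3/8$ of a derivative in $L^2$, in the sense of Theorem~\ref{thm:1}. A correction of the delay lowers the threshold to $1/4$. Below $1/4$, the fourth-order term can make the plant so unstable that no fixed proper linear time-invariant controller works for all small $\eta$ (Theorem~\ref{thm:2}). For fixed $\eta$ and controllers of bounded gain, the same mechanism limits the tolerance to smooth errors to the order $\eta^{1/6}$ in the uniform norm (Theorem~\ref{thm:3}). Second-order diffusion never creates open-loop poles in the right half-plane (Remark~\ref{rem:second}). Thus the two regularizations, which give the same margin for a constant velocity, differ for variable ones.

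Related effects are known outside control theory. For second-order diffusion, a compressible oscillating flow changes the effective drift and diffusivity \cite{VA97,AA08}. Large-scale instabilities caused by a negative eddy viscosity are classical in fluid mechanics \cite{MS61,DF91}. Lacunary velocities, which interact with the diffusion at a sequence of scales, are used in \cite{CCW20,AV23}. From \cite{CL26} we take the model, the rescaling by $\eta^{1/3}$, the separation of moderate and large frequencies, and the reduction of the characteristic equation to $F^2-F=e^{2s}$. Their classification of the roots of a quartic does not apply to variable coefficients. We replace it by a convergent expansion of $\log f$, where $f$ is the transfer function of one channel. The main point is that the first three coefficients depend quadratically on the oscillation of $v$, and that the correction to the first one has a sign. To our knowledge, the three thresholds below are new.

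Section~\ref{sec:main} describes the system and states the results. Section~\ref{sec:1} opens with an informal account of the exponents, and then establishes the expansion and Theorem~\ref{thm:1}. Theorems~\ref{thm:2} and~\ref{thm:3} are proved in Sections~\ref{sec:2} and~\ref{sec:3}. Section~\ref{sec:end} discusses the scope of the results, and three auxiliary lemmas are proved in the Appendix.

\section{The control system and main results}\label{sec:main}

A \emph{profile} is a continuous function $v:[0,1]\to(0,\infty)$. For a profile $v$ and $\eta>0$, consider
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_ty_i+v(x)\,\partial_xy_i+\eta\,\partial_x^4y_i=0, & t>0,\ x\in(0,1),\ i=1,2,\\
y_1(t,0)=y_2(t,1)+U(t),\qquad y_2(t,0)=y_1(t,1), & t>0,\\
\partial_x^2y_i(t,0)=\partial_x^2y_i(t,1)=\partial_x^3y_i(t,1)=0, & t>0,\ i=1,2,\\
Y(t)=y_1(t,1), & t>0,
\end{cases}
\end{equation}
with control $U$ and output $Y$. In the Laplace domain, each channel leads to the problem
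\begin{equation}\label{eq:bvp}
sy+vy'+\eta y''''=0,\qquad y(0)=1,\qquad y''(0)=y''(1)=y'''(1)=0.
\end{equation}

\begin{definition}[Transfer function and spectral abscissa]
Following \cite{CL26}, we call $s\in\C$ \emph{regular} if \eqref{eq:bvp} has exactly one solution, and we then set $f(s)=f_{\eta,v}(s):=y(1)$. A \emph{pole} of the loop closed by $U(s)=-K(s)Y(s)$ is a regular point at which
\begin{equation}\label{eq:char}
1+K(s)f(s)-f(s)^2=0.
\end{equation}
For $\tau\geq0$, we denote by $\sigma_\eta(v,\tau)$ the supremum of the real parts of the poles for $K(s)=e^{-\tau s}$, that is, for the feedback $U(t)=-Y(t-\tau)$.
\end{definition}

A point is regular if and only if the problem with $y(0)=0$ has only the zero solution. By Cramer's rule, the regular set is open and $f$ is holomorphic on it. To a profile we associate its travel time and its $L^2$ modulus of continuity,
\[
\tau_0(v):=\int_0^1\frac{dx}{v(x)},\qquad
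\mu(h):=\sup_{0<k\leq h}\Big(\int_0^{1-k}|v(x+k)-v(x)|^2\,dx\Big)^{1/2}.
\]
All profiles with $\tau_0(v)=1$ have the inviscid transfer function $e^{-s}$, for which $U(t)=-Y(t-1)$ is dead-beat. Theorem~2.1 of \cite{CL26} states that $\sigma_\eta(1,1)\to-\ln(2)$. Our first result identifies all the profiles with unit travel time that share this property.

\begin{theorem}[The dead-beat feedback]\label{thm:1}
Let $v$ be a profile with $\tau_0(v)=1$. Then $\liminf_{\eta\to0^+}\sigma_\eta(v,1)\geq-\ln(2)$, and
\[
\lim_{\eta\to0^+}\sigma_\eta(v,1)=-\ln(2)\qquad\Longleftrightarrow\qquad\mu(h)=o\big(h^{3/8}\big)\ \text{ as }h\to0^+.
\]
Moreover, if $h^{-3/8}\mu(h)$ is unbounded, then $\limsup_{\eta\to0^+}\sigma_\eta(v,1)\geq\frac12\ln(2)>0$.
\end{theorem}

The condition holds for every profile in $H^{3/8}(0,1)$, hence in $C^\alpha$ for $\alpha>3/8$. It fails for Weierstrass functions of exponent $3/8$. The second result shows how much can be recovered by changing the controller.

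\begin{theorem}[Other controllers]\label{thm:2}
Let $0<\alpha\leq1/4$.
\begin{enumerate}
\item Let $v$ be a profile with $\tau_0(v)=1$ and $\mu(h)=o(h^{1/4})$. Then $\tau_\eta:=-f_{\eta,v}'(0)$ tends to $1$ and $\sigma_\eta(v,\tau_\eta)\to-\ln(2)$ as $\eta\to0^+$.
\item Let $v$ be a profile with $\mu(h)=O(h^\alpha)$. There is $C>0$ such that $\sigma_\eta(v,\tau)\leq C\eta^{-(1-4\alpha)/3}$ for all $\tau\geq0$ and all small $\eta$.
\item For every $\rho>0$ there are a profile $v\in C^\alpha([0,1])$ with $\tau_0(v)=1$ and $\|v-1\|_\infty\leq\rho$, a sequence $\eta_n\to0^+$ and a constant $c>0$ with the following property. Put
\[
g_n:=c\,\eta_n^{-(1-4\alpha)/3}.
\]
If $\eta=\eta_n$ and $K$ is holomorphic with $|K|\leq e^{g_n/2}$ in $\{\Re s>g_n\}$, then the closed loop has a pole with $\Re s>g_n$.
\end{enumerate}
\end{theorem}

In item 3 the controller may depend on $v$ and $n$. The cases $K=0$ and $K=e^{-\tau s}$ are always covered, so item 1 becomes false with $O(h^{1/4})$ in place of $o(h^{1/4})$, whatever the delay. For the same reason the exponent in item 2 is optimal. If $\alpha<1/4$, item 3 also covers, for large $n$, every fixed \emph{proper} controller, meaning that $K$ is holomorphic and bounded in some right half-plane.

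In the last result $\eta$ is fixed and the travel time is not prescribed.

\begin{theorem}[Tolerance in the uniform norm]\label{thm:3}
There are $c,C,\rho_0,\eta_0>0$ such that the following holds for $0<\eta<\eta_0$.
\begin{enumerate}
\item For every profile with $\|v-1\|_\infty\leq c\,\eta^{1/6}$, the loop closed by $U(t)=-\eta Y(t)$ has negative spectral abscissa.
\item Let $C\eta^{1/6}\leq\rho\leq\rho_0$, and let $K$ be continuous on $i\R$ with $|K|\leq\exp(c\rho^2\eta^{-1/3})$ there. Then, for some $C^\infty$ profile with $\|v-1\|_\infty\leq\rho$, the closed loop has a pole on $i\R$.
\end{enumerate}
\end{theorem}

\begin{remark}[Second-order diffusion]\label{rem:second}
The open-loop instability in Theorem~\ref{thm:2} cannot occur for the model of \cite{BCH23}. Let $\Re s>0$ and $sy+vy'-\eta y''=0$, with $y(0)=1$ and $y'(1)=0$. Then $u=|y|^2$ satisfies $\eta u''-vu'=2(\Re s)u+2\eta|y'|^2\geq0$ and $u'(1)=0$. Hence $u$ is nonincreasing, and it is not constant. So $|y(1)|<1$ for every profile and every $\eta$.
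\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:1}

We first explain the exponents informally. Put $\ell:=\eta^{1/3}$.

\step{The effective delay.} The diffusion prevents the solution from following oscillations of $v$ of wavelength below $\ell$. This shortens the travel time by about $\mu(\ell)^2$. The relevant poles have frequency $\omega\sim\eta^{-1/4}=\ell^{-3/4}$, so the phase error is negligible when $\mu(\ell)\ll\ell^{3/8}$.

\step{The effective diffusivity.} Oscillations of wavelength comparable to $\ell$ also act like a second-order term, with a coefficient of size $\ell\mu(\ell)^2$. This term is negligible at $\omega\sim\ell^{-3/4}$ when $\mu(\ell)\ll\ell^{1/4}$. Its coefficient can be negative, and then it amplifies a band of frequencies. The boundary layer at $x=0$ adds the positive coefficient $\ell^2$, and the two balance when the amplitude of the oscillation is $\ell^{1/2}=\eta^{1/6}$.

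\step{The plan.} Subsections~\ref{ss:green}--\ref{ss:large} give estimates of $f$ that are uniform in $v$ and serve for all three theorems. Subsections~\ref{ss:suff} and~\ref{ss:nec} prove the two implications of Theorem~\ref{thm:1}.

\subsection{A third-order problem}\label{ss:green}

Given $\Lambda\geq2$, we work with pairs $(\eta,v)$ such that
\begin{equation}\label{eq:H}
\Lambda^{-1}\leq v\leq\Lambda,\qquad\ell\leq\eps_0,\qquad|v(x)-v(x')|\leq\eps_0\ \text{ whenever }|x-x'|\leq\ell .
\end{equation}
The number $\eps_0=\eps_0(\Lambda)>0$ will be reduced finitely many times. In estimates made under \eqref{eq:H}, the constants $c,C$ and those implied by $O(\cdot)$ depend only on $\Lambda$, and they remain valid when $\eps_0$ is reduced. A fixed profile satisfies \eqref{eq:H} for some $\Lambda$ and all small $\eta$.

Set $T:=1/\ell$, $X:=x/\ell$, $V(X):=v(\ell X)$ and $\zeta:=\ell s$. Problem \eqref{eq:bvp} becomes
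\begin{equation}\label{eq:scaled}
y''''+Vy'+\zeta y=0\ \text{ in }(0,T),\qquad y(0)=1,\qquad y''(0)=y''(T)=y'''(T)=0.
\end{equation}
For functions on $[0,T]$ we write
\[
Lu:=u'''+Vu,\qquad\cB u:=\big(u'(0),u'(T),u''(T)\big),\qquad\av{u}:=\ell\int_0^Tu\,dX,\qquad\|u\|:=\av{|u|^2}^{1/2}.
\]

\begin{lemma}[Green operator]\label{lem:green}
Assume \eqref{eq:H}. For every $g\in C([0,T])$, the problem $Lu=g$, $\cB u=0$ has a unique solution $u=\cG g$. There is $\gamma=\gamma(\Lambda)>0$ such that
\begin{equation}\label{eq:kernel}
|(\cG g)^{(j)}(X)|\leq C\int_0^Te^{-2\gamma|X-X'|}|g(X')|\,dX',\qquad j=0,1,2.
\end{equation}
Moreover, every $u\in C^3([0,T])$ satisfies
\begin{equation}\label{eq:apriori}
\|u\|_{C^2}\leq C\big(\|Lu\|_\infty+|\cB u|\big),\qquad
\|u\|+\|u'\|+\|u''\|\leq C\big(\|Lu\|+\sqrt\ell\,|\cB u|\big).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:green}.
\end{proof}

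Let $p:=\cG1$. After the reflection $X\mapsto T-X$, the lemma also applies to $-\partial_X^3+V$. Hence there is a unique $r$ with
\[
-r'''+Vr=1,\qquad r'(T)=r'(0)=r''(0)=0.
\]
The functions $p$ and $r$ are real and bounded by $C$ in $C^2$. Integration by parts gives, for $u\in C^3([0,T])$,
\begin{equation}\label{eq:dual}
\av{u}=\av{r\,Lu}-\ell\,\big[ru''-r'u'+r''u\big]_0^T.
\end{equation}

\subsection{The transfer function at moderate frequencies}\label{ss:mod}

We put
\[
E:=\ell+\mu(\ell)^2,\qquad b:=\int_0^1v(x)^{-5}\,dx .
\]

\begin{proposition}[Expansion of $\log f$]\label{prop:mod}
Assume \eqref{eq:H}. There is $\zeta_0=\zeta_0(\Lambda)>0$ such that every $s$ with $|\ell s|\leq\zeta_0$ is regular and
\begin{equation}\label{eq:exp}
f(s)=e^{\Psi(\ell s)/\ell},\qquad\Psi(\zeta)=-\tau_\eta\zeta+a_2\zeta^2+a_3\zeta^3+a_4\zeta^4+\cdots .
\end{equation}
The function $\Psi$ is holomorphic and bounded by $C$ in $\{|\zeta|<2\zeta_0\}$, and its Taylor coefficients are real. They satisfy
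\begin{gather}
\tau_0(v)-\tau_\eta=\av{V(p-1/V)^2}+O(\ell),\qquad a_2=\av{r\,p'^2+4p\,p'r'}+O(\ell),\label{eq:coef}\\
|\tau_0(v)-\tau_\eta|+|a_2|+|a_3|\leq CE,\qquad|a_4+b|\leq C\sqrt E.\label{eq:size}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the logarithmic derivative.} Problem \eqref{eq:scaled} is equivalent to $y'=-\zeta\cG y$, $y(0)=1$. We seek $y=e^W$ with $W(X)=\int_0^Xw$. The equation for $w$ is
\[
w(X)=-\zeta\,\cG\big[e^{W(\cdot)-W(X)}\big](X).
\]
Consider the ball $\|w\|_\infty\leq\gamma$ of $C([0,T])$. By \eqref{eq:kernel}, the right-hand side is bounded there by $C|\zeta|\int_\R e^{-\gamma|X|}dX$, and its Lipschitz constant in $w$ is at most $C|\zeta|\int_\R|X|e^{-\gamma|X|}dX$. For $\zeta_0$ small and $|\zeta|<2\zeta_0$, it is therefore a contraction of the ball. The fixed point is holomorphic in $\zeta$, and real for real $\zeta$. By \eqref{eq:kernel} and the equation, $|y^{(j)}|\leq C|\zeta||y|$ for $1\leq j\leq4$, so that $\|w\|_{C^3}\leq C|\zeta|$.

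For uniqueness, let $y'=-\zeta\cG y$ with $y(0)=0$, and put $S:=\max e^{-\gamma X}|y(X)|$. Then $|y'|\leq C|\zeta|Se^{\gamma X}$ by \eqref{eq:kernel}. Integrating gives $S\leq C|\zeta|S$, and so $S=0$ if $\zeta_0$ is small. This proves \eqref{eq:exp} with $\Psi:=\av{w}$.

\step{Step 2: the Taylor coefficients.} Inserting $y=e^W$ in \eqref{eq:scaled} gives
\begin{equation}\label{eq:ric}
\begin{gathered}
Lw=-\zeta-4ww''-3w'^2-6w^2w'-w^4,\\
w'=-w^2\ \text{ at }0\text{ and }T,\qquad w''=-3ww'-w^3\ \text{ at }T.
\end{gathered}
\end{equation}
Write $w=\sum_{n\geq1}w_n\zeta^n$. By Cauchy's estimates, $\|w_n\|_{C^3}\leq C$ for $n\leq4$. Comparing powers of $\zeta$, we find $w_1=-p$, hence $\tau_\eta=\av p$, and
\begin{equation}\label{eq:wn}
\begin{gathered}
Lw_2=-4pp''-3p'^2,\qquad Lw_3=4pw_2''+4p''w_2+6p'w_2'+6p^2p',\\
|Lw_4+p^4|\leq C\sum_{n=1}^3\big(|w_n'|+|w_n''|\big).
\end{gathered}
\end{equation}

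\step{Step 3: mean square estimates.} Extend $1/V$ by constants outside $[0,T]$, and let $m$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then $\|m\|_{C^3}\leq C$. The derivatives of the density have zero integral, so Minkowski's inequality gives
\[
\|m-1/V\|+\|m'\|+\|m''\|+\|m'''\|\leq C\sqrt E .
\]
Here the two unit intervals at the ends of $[0,T]$ contribute $O(\sqrt\ell)$. Since $L(p-m)=V(1/V-m)-m'''$, we can apply \eqref{eq:apriori} to $p-m$, and by reflection to $r-m$. We then apply it to $w_2$ and $w_3$ in turn, using \eqref{eq:wn}. The result is
\begin{equation}\label{eq:L2}
\|p-1/V\|+\|r-1/V\|+\|p'\|+\|p''\|+\|r'\|+\sum_{j=0}^2\big(\|w_2^{(j)}\|+\|w_3^{(j)}\|\big)\leq C\sqrt E.
\end{equation}

\step{Step 4: the averages.} Multiply $Lp=1$ by $p$. Since $pp'''=(pp''-p'^2/2)'$, we obtain $\av{Vp^2}=\av p+O(\ell)$. Therefore
\[
\av{V(p-1/V)^2}=\av{Vp^2}-2\av p+\av{1/V}=\tau_0(v)-\tau_\eta+O(\ell).
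\]
By \eqref{eq:dual}, $a_n=\av{r\,Lw_n}+O(\ell)$ for $n=2,3,4$. For $n=2$, one integration by parts gives the second formula in \eqref{eq:coef}. By \eqref{eq:L2}, both quantities in \eqref{eq:coef} are $O(E)$. For $n=3$ we use
\[
\av{rp\,w_2''}=-\av{(rp)'w_2'}+O(\ell),\qquad\av{rp^2p'}=\av{(r-p)p^2p'}+O(\ell).
\]
Every remaining average contains two factors estimated in \eqref{eq:L2}, so $a_3=O(E)$. Finally, $a_4=-\av{rp^4}+O(\sqrt E)=-b+O(\sqrt E)$.
\end{proof}

Under \eqref{eq:H} we have $E\leq\eps_0+\eps_0^2$. Reducing $\eps_0$, we may assume $\tau_\eta\geq1/(2\Lambda)$ and $a_4\leq-1/(2\Lambda^5)$. Reducing $\zeta_0$ for the last time, we get $\Re\Psi'\leq-c$ in $\{|\zeta|\leq\zeta_0\}$, and $\Re\Psi(i\xi)\leq-a_2\xi^2-c\xi^4$ for real $|\xi|\leq\zeta_0$. Integrating along a horizontal segment yields, for $s=\sigma+i\omega$ with $|\ell s|\leq\zeta_0$,
\begin{equation}\label{eq:bound}
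\ln|f(s)|\leq-c\max\{\sigma,0\}+C\max\{-\sigma,0\}-a_2\ell\omega^2-c\,\eta\omega^4 .
\end{equation}
Since $\Psi'(\zeta)=-\tau_\eta+O(|\zeta|)$, we also have, for $\omega\in\R$ and $z\in\C$ with $\ell(|\omega|+|z|)\leq\zeta_0$,
\begin{equation}\label{eq:shift}
f(i\omega+z)=f(i\omega)\exp\Big(-z\big[\tau_\eta+O(\ell|\omega|+\ell|z|)\big]\Big).
\end{equation}

\subsection{The transfer function at large frequencies}\label{ss:large}

The next statement is the analogue of \cite[Proposition~3.3]{CL26} for a variable velocity. We prove it by a weighted energy estimate of Combes--Thomas type \cite{CT73}.

\begin{proposition}[Large frequencies]\label{prop:large}
Assume \eqref{eq:H}. There is $\delta=\delta(\Lambda)>0$ such that every $s$ with $|\ell s|\geq\zeta_0$ and $\Re s\geq-\delta|s|$ is regular, and
\[
|f(s)|\leq Ce^{-cN},\qquad\text{where }N:=(|s|/\eta)^{1/4}\geq\zeta_0^{1/4}/\ell .
\]
\end{proposition}

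\begin{proof}
\emph{Step 1: rescaling.} In the variable $z=Nx\in(0,N)$, the equation in \eqref{eq:bvp} reads
\[
y''''+qy'+e^{i\theta}y=0,\qquad q(z):=|\zeta|^{-3/4}v(z/N),\qquad\theta:=\arg s .
\]
We have $0<q\leq C$. Interpolate $v$ linearly on a uniform mesh of size between $\ell/2$ and $\ell$. This gives $q=q_0+q_1$, where $q_0$ is positive and Lipschitz and $|q_0'|+|q_1|\leq C\eps_0$. Define
\[
a(u,\phi):=\int_0^N\big(u''\bar\phi''+qu'\bar\phi+e^{i\theta}u\bar\phi\big)\,dz,\qquad H:=\{u\in H^2(0,N):u(0)=0\}.
\]
A solution with $y''(0)=y''(N)=y'''(N)=0$ satisfies $a(y,\phi)=0$ for all $\phi\in H$.

\step{Step 2: coercivity.} Let $u\in H$. Since $\Re\int q_0u'\bar u\geq-\frac12\int q_0'|u|^2$ and $\cos\theta\geq-\delta$,
\[
\|u''\|_{L^2}^2\leq|a(u,u)|+(\delta+C\eps_0)\|u\|_{H^2}^2 .
\]
The definition of $a$ also gives
\[
\|u\|_{L^2}^2\leq|a(u,u)|+\|u''\|_{L^2}^2+C\|u'\|_{L^2}\|u\|_{L^2}.
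\]
We insert here the interpolation inequality $\|u'\|_{L^2}\leq C(R^{-1}\|u\|_{L^2}+R\|u''\|_{L^2})$, valid for $0<R\leq N$. We take $R$ large and depending only on $\Lambda$, which is allowed when $\eps_0$ is small. This gives $\|u\|_{H^2}^2\leq C(|a(u,u)|+\|u''\|_{L^2}^2)$. For $\delta$ and $\eps_0$ small, it follows that
\[
|a(u,u)|\geq c\,\|u\|_{H^2}^2 .
\]
In particular $s$ is regular.

\step{Step 3: decay.} Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes for $z\geq1$, and put $u:=e^{\kappa z}(y-\chi)\in H$ with $0<\kappa\leq1$. Then
\[
|a(e^{-\kappa z}u,e^{\kappa z}u)|=|a(\chi,e^{\kappa z}u)|\leq C\|u\|_{H^2},\qquad
|a(e^{-\kappa z}u,e^{\kappa z}u)-a(u,u)|\leq C\kappa\|u\|_{H^2}^2 .
\]
For small $\kappa=\kappa(\Lambda)$, Step~2 gives $\|u\|_{H^2}\leq C$. Hence $|y(N)|=e^{-\kappa N}|u(N)|\leq Ce^{-\kappa N}$.
\end{proof}

For small $\eta$, the two propositions together cover the half-plane $\{\Re s\geq-1\}$.

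\subsection{Sufficiency}\label{ss:suff}

In the rest of this section $v$ is a fixed profile with $\tau_0(v)=1$. By \eqref{eq:size}, $\tau_\eta\to1$, $a_2\to0$ and $a_4\to-b$ as $\eta\to0^+$. Given a sequence $\eta_n$, we write $\ell_n=\eta_n^{1/3}$ and $f_n=f_{\eta_n,v}$.

\begin{lemma}[Existence of poles]\label{lem:poles}
Let $\eta_n\to0^+$, $\tau^{(n)}\to1$ and $\omega_n\in\R$ with $\ell_n\omega_n\to0$. If $e^{i\tau^{(n)}\omega_n}f_n(i\omega_n)\to F\in\C\setminus\{0,1\}$, then
\[
\liminf_{n\to\infty}\sigma_{\eta_n}\big(v,\tau^{(n)}\big)\geq\tfrac12\ln|F^2-F| .
\]
\end{lemma}

\begin{proof}
It is enough to treat subsequences along which $e^{i\tau^{(n)}\omega_n}$ has a limit $u$. By \eqref{eq:shift}, the left-hand side of \eqref{eq:char} at $s=i\omega_n+z$ converges locally uniformly in $z\in\C$ to
\[
1-u^{-2}e^{-2z}(F^2-F).
\]
This nonconstant function has a zero with $\Re z=\frac12\ln|F^2-F|$, and Hurwitz's theorem applies.
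\end{proof}

\begin{lemma}\label{lem:limit}
Let $\tau=\tau(\eta)\to1$. Then $\liminf_{\eta\to0^+}\sigma_\eta(v,\tau)\geq-\ln(2)$. If in addition $\mu(h)=o(h^{1/4})$ and $\tau-\tau_\eta=o(\eta^{1/4})$, then $\sigma_\eta(v,\tau)\to-\ln(2)$.
\end{lemma}

\begin{proof}
We have $f(0)=1$. For each fixed $\xi\in(0,\zeta_0]$, \eqref{eq:bound} shows that $f(i\xi/\ell)\to0$. So there is a smallest $\omega>0$ with $|f(i\omega)|=1/2$, and $\ell\omega\to0$. Every limit point $F$ of $e^{i\tau\omega}f(i\omega)$ has $|F|=1/2$, hence $|F^2-F|\geq1/4$. Lemma~\ref{lem:poles} gives the first claim.

Under the additional assumptions, $a_2$ and $a_3$ are $o(\ell^{1/2})$. Consider poles $s=\sigma+i\omega$ with $\sigma\geq-1$ along a sequence $\eta\to0^+$, and put $\varphi:=\eta^{1/4}\omega$. By \eqref{eq:char}, $1\leq|f(s)|(|f(s)|+e^{\tau})$, so $|f(s)|$ is bounded away from zero. Proposition~\ref{prop:large} forces $|\ell s|\leq\zeta_0$. Since $a_2\ell\omega^2=o(1)\varphi^2$, \eqref{eq:bound} shows that $\sigma$ and $\varphi$ are bounded. Along a subsequence they converge to some $\bar\sigma$ and $\bar\varphi$. By \eqref{eq:exp},
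\[
e^{\tau s}f(s)=\exp\big((\tau-\tau_\eta)s+a_2\ell s^2+a_3\ell^2s^3+a_4\eta s^4+O(\ell^4|s|^5)\big)\longrightarrow F:=e^{-b\bar\varphi^4}\in(0,1].
\]
Multiplying \eqref{eq:char} by $e^{2\tau s}$ and taking moduli, we get $e^{2\bar\sigma}=F(1-F)\leq1/4$.
\end{proof}

The first assertion of Theorem~\ref{thm:1} is the case $\tau=1$ of this lemma. If $\mu(h)=o(h^{3/8})$, then $1-\tau_\eta=O(E)=o(\ell^{3/4})=o(\eta^{1/4})$, and the lemma gives $\sigma_\eta(v,1)\to-\ln(2)$.

\subsection{Necessity}\label{ss:nec}

\noindent\emph{Step 1: the delay error controls the smoothness.} Let $d:=1-\tau_\eta$. Let $\mu_3$ be the third-order modulus of smoothness of $1/v$,
\[
\mu_3(h):=\sup_{0<k\leq\min\{h,1/3\}}\|\Delta_k^3(1/v)\|_{L^2(0,1-3k)},\qquad\Delta_kg:=g(\cdot+k)-g .
\]
It is bounded and continuous. The function $P(x):=p(x/\ell)$ satisfies $\ell^3P'''=-v(P-1/v)$. Hence
\[
\mu_3(\ell)\leq8\|P-1/v\|_{L^2(0,1)}+\ell^3\|P'''\|_{L^2(0,1)}\leq C\|p-1/V\| ,
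\]
and \eqref{eq:coef} gives
\begin{equation}\label{eq:d}
d\geq c\,\mu_3(\ell)^2-C\ell .
\end{equation}
The $L^2$ moduli of continuity of $v$ and $1/v$ are comparable. Marchaud's inequality \cite[Chapter~2, Section~8]{DL93}, applied to $1/v$, therefore reads
\begin{equation}\label{eq:march}
\mu(h)\leq Ch\Big(1+\int_h^1\frac{\mu_3(t)}{t^2}\,dt\Big),\qquad0<h<1.
\end{equation}

\step{Step 2: choice of the scales.} Let $S:=\limsup_{h\to0^+}h^{-3/8}\mu_3(h)$. By \eqref{eq:march}, $S=0$ implies $\mu(h)=o(h^{3/8})$, and $S<\infty$ implies $\mu(h)=O(h^{3/8})$. Assume from now on that $\mu(h)$ is not $o(h^{3/8})$, so that $S\in(0,\infty]$. We claim that there is $\ell_n\to0^+$ with
\[
\ell_n^{-3/8}\mu_3(\ell_n)\to S,\qquad\sup_n\frac{\mu(\ell_n)}{\mu_3(\ell_n)}<\infty .
\]
If $S<\infty$, any sequence realizing the upper limit will do. If $S=\infty$, let $\ell_n$ maximize $t^{-3/8}\mu_3(t)$ on $[1/n,1]$. The maxima tend to infinity, so $\ell_n\to0$. Moreover $\mu_3(t)\leq\mu_3(\ell_n)(t/\ell_n)^{3/8}$ on $[\ell_n,1]$, and \eqref{eq:march} gives $\mu(\ell_n)\leq C(\ell_n+\mu_3(\ell_n))$. This proves the claim.

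Take $\eta_n=\ell_n^3$. By \eqref{eq:d}, for large $n$ we have $d_n>0$, and both $E_n/d_n$ and $\ell_n^{3/4}/d_n$ are bounded. Along a subsequence, $b\,\eta_n/d_n^4\to\nu\in[0,\infty)$, with $\nu=0$ if $S=\infty$.

\step{Step 3: conclusion.} Fix $\psi>0$ and let $\omega_n:=\psi/d_n$. Then $\ell_n\omega_n\to0$ and $E_n\omega_n$ is bounded. By \eqref{eq:size}, the terms of order two and three in \eqref{eq:exp} vanish in the limit, and so does the remainder $O(\eta_n\omega_n^4\cdot\ell_n\omega_n)$. Thus
\[
e^{i\omega_n}f_n(i\omega_n)\longrightarrow F:=e^{i\psi-\nu\psi^4}.
\]
If $\nu(\pi/2)^4\leq\ln(2)$, choose $\psi=\pi/2$. Then $|F|\geq1/2$ and $|1-F|>1$. Otherwise choose $\psi\in(0,\pi/2)$ with $\nu\psi^4=\ln(2)$. Then $|F|=1/2$ and $|1-F|>1/2$. In both cases $|F^2-F|>1/4$, and Lemma~\ref{lem:poles} gives $\limsup_{\eta\to0^+}\sigma_\eta(v,1)>-\ln(2)$.

If $h^{-3/8}\mu(h)$ is unbounded, then $S=\infty$ and $\nu=0$. The choice $\psi=\pi$ gives $F=-1$ and $|F^2-F|=2$. The proof of Theorem~\ref{thm:1} is complete. \qed

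\section{Proof of Theorem \ref{thm:2}}\label{sec:2}

Item 1 is Lemma~\ref{lem:limit} with $\tau=\tau_\eta$, because $f'(0)=-\tau_\eta$ by \eqref{eq:exp}.

For item 2, let $s=\sigma+i\omega$ be a pole with $\sigma\geq0$. Since $|e^{-\tau s}|\leq1$, \eqref{eq:char} gives $|f(s)|\geq1/2$. For small $\eta$, Proposition~\ref{prop:large} forces $|\ell s|\leq\zeta_0$, and \eqref{eq:bound} gives
\[
c\,\sigma\leq\ln(2)+|a_2|\ell\omega^2-c\,\ell^3\omega^4\leq\ln(2)+CE^2/\ell .
\]
As $E=O(\ell^{2\alpha})$, the right-hand side is $O(\ell^{4\alpha-1})$, which is the stated bound.

Item 3 needs two lemmas. From now on $\Lambda=2$.

\begin{lemma}[Negative effective diffusivity]\label{lem:ripple}
There is $\eps_1\in(0,1)$ with the following property. Assume \eqref{eq:H}, and suppose that $1/V=M+\beta\cos(2X)+R$, where $\beta$ is a constant and the real functions $M\in C^3$ and $R$ satisfy
\[
\sqrt\ell/\eps_1\leq\beta\leq\eps_1,\qquad|M-1|\leq\eps_1,\qquad|M'|+|M''|+|M'''|+|R|\leq\eps_1\beta .
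\]
Then $-\beta^2/10\leq a_2\leq-\beta^2/15$.
\end{lemma}

\begin{proof}
Define
\[
\tilde p:=M+\beta\,\Re\frac{e^{2iX}}{1-8i},\qquad\tilde r:=M+\beta\,\Re\frac{e^{2iX}}{1+8i}.
\]
Then $\tilde p'''+\tilde p=1/V+M'''-R$, so that
\[
L\tilde p-1=M'''-R+(V-1)(\tilde p-1/V)=O(\eps_1\beta),\qquad\cB\tilde p=O(\beta).
\]
Apply \eqref{eq:apriori} to $p-\tilde p$. The first estimate gives $p=1+O(\eps_1)$ and $p'=O(\beta)$ uniformly, and the second gives $\|p'-\tilde p'\|\leq C\eps_1\beta$. The same holds for $r$ and $\tilde r$. By \eqref{eq:coef},
\begin{align*}
a_2&=\av{\tilde p'^2+4\tilde p'\tilde r'}+O(\eps_1\beta^2)\\
&=2\beta^2\Big(\frac1{|1-8i|^2}+4\,\Re\frac1{(1-8i)^2}\Big)+O(\eps_1\beta^2)
=\Big(-\frac{374}{4225}+O(\eps_1)\Big)\beta^2 .
\end{align*}
Since $\frac1{15}<\frac{374}{4225}<\frac1{10}$, the claim follows for small $\eps_1$.
\end{proof}

\begin{lemma}[Amplification forces a pole]\label{lem:harm}
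There is $\Gamma_0\geq1$ with the following property. Let $\Gamma\geq\Gamma_0$, and let $\phi$ and $k$ be holomorphic in $D:=\{|z-2|<3/2\}$ with
\[
|k(z)|\leq e^{\Gamma/4},\qquad\big|\Gamma^{-1}\ln|\phi(z)|-(1-\Re z)\big|\leq1/\Gamma_0\qquad\text{for all }z\in D.
\]
Then $1+k\phi-\phi^2$ has a zero in $D$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:harm}.
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:2}]
\emph{Step 1: the profile.} Fix an integer $Q\geq2$ so large that
\[
14\sum_{j\geq1}Q^{-(1-\alpha)j}+\sum_{j\geq1}Q^{-\alpha j}\leq\eps_1 .
\]
Let $A>0$ be a constant to be chosen in Step~2, and define
\[
\frac1{v(x)}:=1+A\sum_{j\geq J}Q^{-\alpha j}\cos(2\pi Q^jx),
\]
where $J\geq1$ is so large that $A\sum_{j\geq J}Q^{-\alpha j}\leq\frac12\min\{\eps_1,\rho\}$. This Weierstrass series belongs to $C^\alpha$. Hence $v\in C^\alpha$, and we have $1/2\leq v\leq2$, $\|v-1\|_\infty\leq\rho$ and $\tau_0(v)=1$.

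Take $\ell_n:=1/(\pi Q^n)$, $\eta_n:=\ell_n^3$ and $\beta_n:=AQ^{-\alpha n}$. In the variable $X=x/\ell_n$, the $j$th term of the series is $\beta_nQ^{\alpha(n-j)}\cos(2Q^{j-n}X)$. Let $M$ be $1$ plus the terms with $j<n$, and let $R$ be the sum of the terms with $j>n$. Since $\beta_n\to0$ and $\sqrt{\ell_n}/\beta_n\to0$, the choice of $Q$ shows that Lemma~\ref{lem:ripple} applies for large $n$.

\step{Step 2: the amplified frequency.} Put $\omega_n:=\ell_n^{-1}\sqrt{|a_2|/(2b)}$ and $\Gamma_n:=\ln|f_n(i\omega_n)|$. Since $a_2<0$, $a_2\to0$ and $a_4\to-b$, \eqref{eq:exp} gives
\[
\Gamma_n=\frac{a_2^2}{4b\,\ell_n}\,(1+o(1)).
\]
Thus $\ell_n\omega_n\to0$ and $\ell_n\Gamma_n\to0$. Since $b\leq32$, there is an absolute constant $c_1>0$ such that, for large $n$,
\[
\Gamma_n\geq c_1A^4\ell_n^{4\alpha-1}=c_1A^4\eta_n^{-(1-4\alpha)/3}=:2g_n .
\]
We choose $A$ with $c_1A^4\geq\Gamma_0$. Then $\Gamma_n\geq\Gamma_0$ for large $n$, also when $\alpha=1/4$.

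\step{Step 3: the pole.} Let $\phi(z):=f_n(i\omega_n+\Gamma_nz)$. By \eqref{eq:shift} and $\tau_{\eta_n}\to1$, we have $\Gamma_n^{-1}\ln|\phi(z)|\to1-\Re z$ uniformly in $D$. After discarding finitely many $n$, the function $\phi$ satisfies the assumption of Lemma~\ref{lem:harm}. For $z\in D$, the point $i\omega_n+\Gamma_nz$ has real part larger than $\Gamma_n/2\geq g_n$. If $K$ is as in the statement, then $k(z):=K(i\omega_n+\Gamma_nz)$ is holomorphic in $D$ and $|k|\leq e^{\Gamma_n/4}$. The lemma provides the required pole.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:3}

We take $\rho_0$ and $\eta_0$ so small that all the pairs $(\eta,v)$ below satisfy \eqref{eq:H} with $\Lambda=2$. For item 1 we need the $O(\ell)$ part of $a_2$. When $v=1$, it is the term $\zeta^2$ in the factor $\Phi$ of \cite[Proposition~3.2]{CL26}.

\begin{lemma}[Contribution of the boundary layer]\label{lem:layer}
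If \eqref{eq:H} holds and $\|v-1\|_\infty\leq\rho$, then $a_2=\ell+O(\ell^2+\rho^2)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:layer}.
\end{proof}

\begin{proof}[Proof of item 1]
Let $\|v-1\|_\infty\leq c\sqrt\ell$. For $c$ and $\eta_0$ small, Lemma~\ref{lem:layer} gives $a_2\geq\ell/2$. By \eqref{eq:bound},
\begin{equation}\label{eq:passive}
\ln|f(s)|\leq-c\,\sigma-\ell^2\omega^2/2\qquad\text{for }s=\sigma+i\omega,\ \sigma\geq0,\ |\ell s|\leq\zeta_0 .
\end{equation}
The zeros of $1+\eta F-F^2$ are $F_+\in(1,1+\eta)$ and $-1/F_+$. Suppose that $s$ is a pole with $\sigma\geq0$. Then $\ln|f(s)|\geq-\eta$, so $|\ell s|\leq\zeta_0$ by Proposition~\ref{prop:large}. Now \eqref{eq:passive} gives $f(s)=-1/F_+$, $\sigma\leq C\eta$ and $\omega^2\leq2\ell$. But then $f(s)=e^{O(|s|)}$ is close to $1$, a contradiction.

In $\{\Re s\geq-1\}$ the function $f$ is holomorphic and tends to $0$ at infinity, so there are only finitely many poles in this half-plane. The spectral abscissa is therefore negative.
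\end{proof}

\begin{proof}[Proof of item 2]
\emph{Step 1: a family of profiles.} Put $\varrho:=\rho/4$ and define
\[
\frac1{v(x)}:=1+t+\beta\cos(2x/\ell),\qquad(t,\beta)\in\Pi:=[-\varrho,\varrho]\times[0,\varrho].
\]
These profiles are smooth and satisfy $\|v-1\|_\infty\leq\rho$. We will choose a small absolute constant $\kappa>0$. After that we take $\rho_0$ small and the constant $C$ of the theorem large, so that $\varrho$ and $\ell/\varrho^2$ are as small as needed.

We have $E=O(\varrho^2)$ and $\tau_0(v)=1+t+O(\ell)$. By \eqref{eq:size},
\[
\tau_\eta=1+t+O(\varrho^2),\qquad a_3=O(\varrho^2),\qquad a_4=-1+O(\varrho).
\]
Moreover, $a_2=O(\ell)$ if $\beta=0$, and $a_2\leq-\varrho^2/15$ if $\beta=\varrho$ by Lemma~\ref{lem:ripple}. Let $\xi\in I:=[\kappa\varrho,\kappa\sqrt\varrho\,]$. Since $\Psi$ has real coefficients,
\[
\Re\Psi(i\xi)=-a_2\xi^2-\xi^4+O(\kappa^2\varrho^2\xi^2),\qquad
\Im\Psi(i\xi)=-\xi\big(1+t+O(\varrho^2)\big).
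\]

\step{Step 2: the values of $f$ contain a circle.} Let $\lambda(\xi):=\varrho^2\xi^2/30-\xi^4$. For $\kappa$ and $\ell/\varrho^2$ small,
\[
\Re\Psi(i\xi)<\lambda(\xi)\ \text{ if }\beta=0,\qquad\Re\Psi(i\xi)>\lambda(\xi)\ \text{ if }\beta=\varrho .
\]
We may also assume $\xi\varrho/(2\ell)\geq\kappa\varrho^2/(2\ell)\geq\pi$, so that
\[
\frac{\Im\Psi(i\xi)+\xi}{\ell}\geq\pi\ \text{ if }t=-\varrho,\qquad
\frac{\Im\Psi(i\xi)+\xi}{\ell}\leq-\pi\ \text{ if }t=\varrho .
\]
The contraction in Proposition~\ref{prop:mod} depends continuously on $V$, so $\Psi(i\xi)$ is continuous on $\Pi$. By the Poincar\'e--Miranda theorem \cite{Ku97}, two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair. Hence $\Psi(i\xi)/\ell$ takes every value $(\lambda(\xi)-i\xi)/\ell+i\psi$ with $|\psi|\leq\pi$. As $(t,\beta)$ ranges over $\Pi$, the number $f(i\xi/\ell)$ thus takes every value on the circle
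\[
\mathcal C_\xi:=\{F\in\C:|F|=e^{\lambda(\xi)/\ell}\}.
\]

\step{Step 3: counting zeros.} Suppose that no profile of the family produces a pole on $i\R$. Then, for every $\xi\in I$, the polynomial $F\mapsto1+K(i\xi/\ell)F-F^2$ has no zero on $\mathcal C_\xi$. By continuity, the number of its zeros inside $\mathcal C_\xi$ does not depend on $\xi$.

The product of the zeros is $-1$, and $\lambda(\kappa\varrho)>0$ if $\kappa^2<1/30$. So this number is at least one. At the other end of $I$ we have $\lambda(\kappa\sqrt\varrho)\leq-\kappa^4\varrho^2/2$, provided that $\varrho\leq15\kappa^2$. If $F$ is a zero inside the corresponding circle, then
\[
|K(i\kappa\sqrt\varrho/\ell)|=|F-1/F|\geq\exp\Big(\frac{\kappa^4\varrho^2}{2\ell}\Big)-1>\exp\Big(\frac{\kappa^4\varrho^2}{4\ell}\Big),
\]
because $\varrho^2/\ell$ is large. This contradicts the bound on $K$ when $c\leq\kappa^4/64$.
\end{proof}

\section{Conclusion}\label{sec:end}

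For continuous positive velocities with unit travel time, the dead-beat feedback keeps the limiting abscissa $-\ln(2)$ exactly when $\mu(h)=o(h^{3/8})$. The obstruction at this level is an error in the effective delay, and it can be corrected. The obstruction at the exponent $1/4$ is a negative effective diffusivity. It destabilizes the plant itself, and no choice of the delay removes it.

The scope of the results is limited in three ways. First, as in \cite{CL26}, the stability statements concern the location of the poles, and we do not prove decay estimates for the state. The instability statements for delayed feedbacks need no such step, since a pole $s$ gives a nonzero solution of \eqref{eq:sys} proportional to $e^{st}$. Second, instability for a fixed profile is obtained along a sequence of values of $\eta$. Third, Theorems~\ref{thm:2} and~\ref{thm:3} do not exclude controllers whose gain exceeds the stated exponential bounds.

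It would be interesting to find the corresponding thresholds for diffusion of higher order and for velocities that also depend on time.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:green}}\label{app:green}

Suppose first that $V$ is a constant $k\in[\Lambda^{-1},\Lambda]$. The roots of $\nu^3+k=0$ are $\nu_0=-k^{1/3}$ and $\nu_\pm=k^{1/3}e^{\pm i\pi/3}$. Their real parts have modulus at least $4\gamma:=\Lambda^{-1/3}/2$. Hence $\partial_X^3+k$ has a fundamental solution $\Phi_k$ on $\R$ with $|\Phi_k^{(j)}(X)|\leq Ce^{-4\gamma|X|}$ for $j\leq2$. For $X'\in(0,T)$ set
\[
G_k(X,X'):=\Phi_k(X-X')+c_0e^{\nu_0X}+c_+e^{\nu_+(X-T)}+c_-e^{\nu_-(X-T)} .
\]
The conditions $\cB G_k(\cdot,X')=0$ form a linear system for $(c_0,c_+,c_-)$. Up to $O(e^{-4\gamma T})$, its matrix is block diagonal with the uniformly invertible blocks
\[
(\nu_0)\qquad\text{and}\qquad\begin{pmatrix}\nu_+&\nu_-\\ \nu_+^2&\nu_-^2\end{pmatrix}.
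\]
For large $T$ we get $c_0=O(e^{-4\gamma X'})$ and $c_\pm=O(e^{-4\gamma(T-X')})$. Both $X+X'$ and $2T-X-X'$ are at least $|X-X'|$, so $|\partial_X^jG_k(X,X')|\leq Ce^{-4\gamma|X-X'|}$ for $j\leq2$.

For variable $V$, we freeze the coefficient and define
\[
\mathcal Pg(X):=\int_0^TG_{V(X')}(X,X')\,g(X')\,dX'.
\]
Then $\cB\mathcal Pg=0$ and $L\mathcal P=I+\mathcal R$, where $\mathcal R$ has the kernel $(V(X)-V(X'))G_{V(X')}(X,X')$. By \eqref{eq:H}, $|V(X)-V(X')|\leq\eps_0(1+|X-X'|)$, so this kernel is bounded by $C\eps_0e^{-3\gamma|X-X'|}$. Since $e^{-2\gamma|\cdot|}*e^{-3\gamma|\cdot|}\leq Ce^{-2\gamma|\cdot|}$, the series $\cG:=\mathcal P\sum_{n\geq0}(-\mathcal R)^n$ converges for small $\eps_0$. It solves the problem and satisfies \eqref{eq:kernel}. A third-order problem with three independent boundary conditions has index zero, so solvability for every $g$ implies uniqueness.

If $\cB u=0$, then \eqref{eq:apriori} follows from \eqref{eq:kernel} and Young's inequality. In general, subtract from $u$ a function $u_0$ supported within distance one of the endpoints, with $\cB u_0=\cB u$ and $\|u_0\|_{C^3}\leq C|\cB u|$. \qed

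\section{Proof of Lemma \ref{lem:harm}}\label{app:harm}

If the statement fails for $\Gamma_0=1,2,\dots$, we obtain $\Gamma_n\to\infty$ and corresponding functions $\phi_n,k_n$ such that
\[
u_n:=\Gamma_n^{-1}\ln|1+k_n\phi_n-\phi_n^2|
\]
is harmonic in $D$. The functions $u_n$ are uniformly bounded above. Where $\Re z>5/4$, both $k_n\phi_n$ and $\phi_n^2$ tend to zero, so $u_n\to0$. Where $\Re z<3/4$, the term $\phi_n^2$ dominates, so $u_n\to2(1-\Re z)>0$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function in $D$. This function vanishes on a nonempty open subset of $D$ without vanishing identically, which is impossible. \qed

\section{Proof of Lemma \ref{lem:layer}}\label{app:layer}

Since $L(p-1)=1-V$ and $\cB(p-1)=0$, \eqref{eq:apriori} gives $\|p-1\|_{C^2}\leq C\rho$. Likewise $\|r-1\|_{C^2}\leq C\rho$. By \eqref{eq:ric} and \eqref{eq:wn},
\[
Lw_2=O(\rho),\qquad\cB w_2=\big(-p(0)^2,-p(T)^2,0\big)=(-1,-1,0)+O(\rho).
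\]
Let $u$ be the combination of the two functions $\exp(e^{\pm i\pi/3}(X-T))$ with $u'(T)=-1$ and $u''(T)=0$. Then $\tilde w:=e^{-X}+u$ satisfies $L\tilde w=O(\rho)$ and $\cB\tilde w=(-1,-1,0)+O(e^{-T/2})$. Applying \eqref{eq:apriori} to $w_2-\tilde w$ gives $w_2''(0)=1+O(\rho+\ell)$.

Because $p'$ vanishes at both endpoints, $\av{r\,Lw_2}=\av{rp'^2+4pp'r'}=O(\rho^2)$. Using $w_2''(T)=0$ in \eqref{eq:dual}, we conclude that
\[
a_2=O(\rho^2)+\ell\big(w_2''(0)+O(\rho)\big)=\ell+O(\ell^2+\rho^2).
\]
This proves the lemma. \qed

\end{document}
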